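# Data selection summed over all budgets: the constant $4\pi^2/27$ in the plane, and the regular simplex in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite multiset $D\subset\mathbb R^d$, let $L_D^*>0$ be the optimal squared loss and $L_D^*(n)$ the best loss of an average of $n$ points of $D$, repetitions allowed. The worst-case relative excess at budget $n$ is at least $1/(2n-1)$, which is not summable. We ask how large the total excess $\sum_{n\ge1}(L_D^*(n)/L_D^*-1)$ of a single multiset can be. The maximum is $\pi^2/8$ on the line and $4\pi^2/27$ in the plane. We also determine it exactly in all sufficiently high dimensions, where it equals $\ln d+1+\gamma-\ln2\pi+o(1)$. In each of these cases the only maximizers are regular simplices with equal multiplicities. In the remaining dimensions we determine the supremum up to an absolute additive constant.

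**Mathematics Subject Classification (2020).** Primary 68Q32; Secondary 52A40, 62D05, 60E15.

**Keywords.** data selection, mean estimation, regular simplex, approximate Carathéodory theorem, Sampford sampling.

## 1 Problem and context

Given a finite multiset $D\subset\mathbb R^d$, write $L_D(h)$ for the mean of $\|h-z\|^2$ over $z\in D$, and put

$$L_D^*=\min_h L_D(h),\qquad L_D^*(n)=\min_{x_1,\dots,x_n\in D}L_D\Big(\frac1n\sum_{k=1}^n x_k\Big).$$

A point may be selected any number of times. Hanneke, Moran, Shlimovich and Yehudayoff [1] asked for $F(d,n)=\sup_D L_D^*(n)/L_D^*$. They showed in [2] that $2n/(2n-1)\le F(d,n)\le(n+1)/n$, with equality on the left for $d=1$. Petkov [3] proved that equality also holds for $d=2$.

Thus $\sum_n(F(d,n)-1)$ diverges. However, the extremal multiset in [2, 3] changes with $n$. Can one multiset be difficult at many budgets? We measure this by the area under its excess-loss curve and study

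$$T(d)=\sup_{D\subset\mathbb R^d,\ L_D^*>0}\ \sum_{n=1}^\infty\Big(\frac{L_D^*(n)}{L_D^*}-1\Big).$$

Call $D$ *regular* if it consists of equally many copies of each vertex of a regular $d$-simplex. With $m=d+1$, the total excess of a regular multiset is

$$\tau_m=\frac{\pi^2}{2m^2(m-1)}\sum_{r=1}^{m-1}\frac{r(m-r)}{\sin^2(\pi r/m)}.$$

| $d$ | 1 | 2 | 3 | $d\to\infty$ |
|---|---|---|---|---|
| $\tau_{d+1}$ | $\pi^2/8$ | $4\pi^2/27$ | $\pi^2/6$ | $\ln d+1+\gamma-\ln2\pi+o(1)$ |

Here $\gamma$ is Euler's constant.

**Theorem 1.** *$T(1)=\pi^2/8$ and $T(2)=4\pi^2/27$. In both cases the supremum is attained exactly by the regular multisets.*

**Theorem 2.** *There is $d_0$ such that $T(d)=\tau_{d+1}$ for every $d\ge d_0$, and the supremum is then attained exactly by the regular multisets.*

**Theorem 3.** *There is an absolute constant $C$ such that $\tau_{d+1}\le T(d)\le\tau_{d+1}+C$ for every $d\ge1$.*

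The closest earlier results treat one budget at a time. Tinarrage [4, Theorem 3] found the sharp error of an $n$-point average in terms of the radius of a ball containing the data, and Pinasco [5] derived sharp bounds for subset sums and random rounding from that work. Summing Tinarrage's bound gives $O(\log d)$ times the squared radius. This does not bound $T(d)$, because the squared radius can exceed $L_D^*$ by any factor. Zhang [6, Theorem G.1] proved a sharp bound in terms of $L_D^*$ when the selected points may carry arbitrary convex weights; there the excess vanishes for $n>d$. We have not found the sum over budgets considered before.

From [2, 3] we take the reduction to $d+1$ points, and from [3] the idea of averaging over one small triangle of the selection grid. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2 Reduction to $d+1$ support points

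For a finitely supported law $P$ with mean $\mu$ and variance $V=\mathbb E\|z-\mu\|^2$, put

$$q_n=\min_{x_1,\dots,x_n\in\operatorname{supp}P}\Big\|\frac1n\sum_k x_k-\mu\Big\|^2,\qquad R=\sum_{n\ge1}q_n.$$

If $P$ is the empirical law of $D$, then $L_D(h)=V+\|h-\mu\|^2$. The total excess of $D$ is therefore $R/V$.

**Lemma 4** (Support reduction [2, §7.1], [3, Lemma 4 and Remark 15])**.** *For every finitely supported $P$ on $\mathbb R^d$ there is a law $P'$ on at most $d+1$ points of $\operatorname{supp}P$ with the same mean and $V(P')\le V(P)$. In particular $q_n(P)\le q_n(P')$ for all $n$.*

Until Section 6 we work with $m\ge2$ labelled points $w_i$, not necessarily distinct, with weights $p_i>0$ summing to one. We normalize

$$\sum_i p_iw_i=0,\qquad a_i=\|w_i\|^2,\qquad \omega_i=p_ia_i,\qquad V=\sum_i\omega_i=1.$$

Write $p(G)=\sum_{i\in G}p_i$. With $\{x\}$ the fractional part, define

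$$v(x)=\{x\}(1-\{x\}),\qquad g(p)=\sum_{n\ge1}\frac{v(np)}{n^2}.$$

The function $v$ is 1-Lipschitz, and $v(x)\le\min(x,1)$ for $x\geq0$. The identity $\sum_{k\in\mathbb Z}(km+r)^{-2}=\pi^2/(m^2\sin^2(\pi r/m))$ gives

$$\tau_m=\frac{m^2}{m-1}\,g(1/m).\tag{1}$$

**Lemma 5.** *Let $0<p\le1$, $y\ge1$ and $c_0=1+\gamma-\ln2\pi$. Then*

$$\sum_{n\ge y}\frac{\min(np,1)}{n^2}\le p\Big(\ln_+\frac1{py}+3\Big),\tag{2}$$

$$g(p)=p\ln\frac1p+c_0p+\frac{p^2}2+O(p^3).\tag{3}$$

*Proof.* For (2), split the sum at $n=1/p$. For (3), put $\chi(x)=v(x)/x^2-e^{-x}/x$, so that

$$g(p)=-p\ln(1-e^{-p})+p^2\sum_{n\ge1}\chi(np).$$

The function $\chi$ is continuous and integrable, $\chi(0)=0$, and $\chi'$ has bounded variation on $[0,\infty)$. The trapezoidal rule gives $p\sum_n\chi(np)=\int_0^\infty\chi+O(p^2)$. Stirling's formula gives $\int_1^\infty v(x)x^{-2}dx=2-\ln2\pi$, and hence $\int_0^\infty\chi=c_0$. □

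In particular $\tau_m=\ln m+c_0+O(m^{-1}\ln m)$, where $c_0=-0.26\ldots$

## 3 The line and the plane

The certificates of [3] compare the selection error with a multiple of $V$. We compare it instead with a trigonometric quantity, which can be summed over $n$ by means of

$$\sum_{n\ge1}\frac{\sin^2\pi np}{n^2}=\frac{\pi^2}2\,p(1-p)\qquad(0\le p\le1).\tag{4}$$

Put $h(t)=\frac8{27}\sin^2\pi t-t^2$ on $[0,1]$ and $\psi(t)=h(t)/(1-2t)$ on $[0,\frac12)$. Note that $h(1-t)=h(t)-(1-2t)$.

**Lemma 6.** *The function $h$ is positive on $(0,\frac12]$, and $h(t)/t^2$ is strictly decreasing on $(0,1]$. The function $\psi$ is increasing and strictly convex, and $\psi(\frac13)=\frac13$.*

*Proof.* The claims about $h$ hold because $\sin(\pi t)/t$ is strictly decreasing and equals $2$ at $t=\frac12$. With $y=1-2t\in(0,1]$,

$$\psi(t)=\frac5{108y}+\frac12-\frac y4-\frac4{27}\int_0^\pi\sin(yx)\,dx.$$

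The integral is concave in $y$, so $\psi$ is strictly convex. It is increasing because $\psi\ge0=\psi(0)$. Finally $h(\frac13)=\frac19$. □

For three points put $\alpha_k=\langle w_i-w_k,w_j-w_k\rangle$, where $\{i,j,k\}=\{1,2,3\}$. Then $\alpha_i+\alpha_j=\|w_i-w_j\|^2$, and consequently

$$\Big\|\sum_k y_kw_k\Big\|^2=\sum_k\alpha_ky_k^2\qquad\text{whenever }y_1+y_2+y_3=0.\tag{5}$$

**Lemma 7** (Triangle inequality with sines)**.** *For every probability vector $f\in\mathbb R^3$,*

$$\min_j\Big\|w_j-\sum_k f_kw_k\Big\|^2\le\frac8{27}\sum_k\alpha_k\sin^2\pi f_k.$$

*The inequality is strict if all $f_k$ are positive and $f\ne(\frac13,\frac13,\frac13)$.*

*Proof.* By (5), the right side minus the $j$-th squared distance is

$$\Delta_j=\sum_k\alpha_kh(f_k)-\alpha_j(1-2f_j)=\alpha_jh(1-f_j)+\sum_{k\ne j}\alpha_kh(f_k).$$

We must show that some $\Delta_j$ is nonnegative.

Suppose first that all $\alpha_k\ge0$. If some $f_j\ge\frac12$, every term in the last expression for $\Delta_j$ is nonnegative. Otherwise $\sum_j\psi(f_j)\ge1$ by convexity, and

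$$\sum_j\psi(f_j)\Delta_j=\Big(\sum_j\psi(f_j)-1\Big)\sum_k\alpha_kh(f_k)\ge0.$$

Now suppose $\alpha_3<0$, so that $\alpha_1,\alpha_2>0$. If $h(f_1)$ and $h(f_2)$ are nonnegative, put $y_k=\sqrt{h(f_k)}$. Monotonicity of $h(t)/t^2$ gives $h(f_1+f_2)\le(y_1+y_2)^2$. Hence, by (5),

$$\Delta_3\ge\alpha_1y_1^2+\alpha_2y_2^2+\alpha_3(y_1+y_2)^2\ge0.$$

In the remaining case we may assume $h(f_1)<0$. Then $t=f_2+f_3<\frac12$ and $\lambda=\psi(t)\in[0,1)$. The terms in $\alpha_1$ cancel in

$$(1-\lambda)\Delta_1+\lambda\Delta_3=\alpha_2h(f_2)+\alpha_3(1-2f_3)\big(\psi(f_3)-\psi(t)\big),$$

and both remaining terms are nonnegative.

The $\alpha_k$ are not all zero, since $V=1$. If $f$ is positive and not uniform, the strict assertions of Lemma 6 make each of the four cases strict. □

**Proposition 8.** *If $m\in\{2,3\}$, then $R\le\tau_m$. Equality forces equal weights on a regular simplex.*

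*Proof.* For $m=2$, rounding $np_1$ to a nearest integer gives $n^2q_n\le\frac14\|w_1-w_2\|^2\sin^2\pi np_1$. At $n=1$ this is strict unless $p_1=\frac12$. Now use (4) and $V=p_1p_2\|w_1-w_2\|^2$.

For $m=3$ we claim that

$$n^2q_n\le\frac8{27}\sum_k\alpha_k\sin^2\pi np_k.\tag{6}$$

The fractional parts of $np$ sum to $0$, $1$ or $2$. In the first case $q_n=0$. In the second, use the multiplicities $\lfloor np\rfloor+e_j$ and Lemma 7 with $f=\{np\}$. In the third, use $\lceil np\rceil-e_j$ and $f=\lceil np\rceil-np$. All these multiplicities are nonnegative, so (6) holds.

By (5), $V=\sum_k\alpha_kp_k(1-p_k)$. Summing (6) by (4) therefore gives $R\le4\pi^2/27$. Equality requires equality at $n=1$, so $p$ is uniform and $q_1=V$. The three points are then equidistant from their centroid and form an equilateral triangle. □

## 4 Random selections

Let $x\in[0,\infty)^m$ have an integer sum. A *rounding* of $x$ is a random $N\in\mathbb Z_{\ge0}^m$ with $\sum N_i=\sum x_i$ and $\mathbb EN=x$. The same definition applies to any finite index set.

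Residual sampling [7] adds to $\lfloor x\rfloor$ a multinomial vector with mean $\{x\}$. For any vectors $y_i$, this rounding satisfies

$$\mathbb E\Big\|\sum_i(N_i-x_i)y_i\Big\|^2\le\sum_i\min(x_i,1)\|y_i\|^2.\tag{7}$$

We also need a sharper estimate, for which we use Sampford's design [8]. Its first and second moments are classical, and we include their short derivation.

**Lemma 9** (Sampford rounding)**.** *Put $f_i=\{x_i\}$, $v_i=v(x_i)$ and $\sigma=\sum v_i$. There is a rounding of $x$ with*

$$\mathbb E\Big\|\sum_i(N_i-x_i)w_i\Big\|^2\le\sum_i(1+\epsilon_i)v_ia_i.$$

*Here $\epsilon_i=1$ if $\sigma<\frac74$. If $\sigma\ge\frac74$, we may choose any $\theta\in[0,1]$ and take*

$$\epsilon_i=\frac{v(\theta)}{\sigma-v(\theta)}+\frac{C(\rho_i+\bar\rho)}\sigma,\qquad\rho_i=|f_i-\theta|,\qquad\bar\rho=\frac1\sigma\sum_jv_j\rho_j.$$

*In all cases $\epsilon_i\le C/(1+\sigma)$.*

*Proof.* Discard the integer coordinates and put $r=\sum f_i$; we may assume $r\ge1$. For an $r$-set $S$ of labels let $X_i=\mathbf 1_S(i)-f_i$, with positive and negative parts $X_i^\pm$. Put

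$$A(S)=\sum_iX_i^+=\sum_iX_i^-,\qquad\nu(S)=Z^{-1}\prod_{i\in S}f_i\prod_{i\notin S}(1-f_i).$$

Choose $Z$ so that $A\nu$ is a probability distribution. Draw $S$ from it and set $N=\lfloor x\rfloor+\mathbf 1_S$.

For $i\in S$ and $j\notin S$, the weight $\nu(S)X_i^+X_j^-$ is invariant under $(S,i,j)\mapsto(S-i+j,j,i)$. So every function $\Phi$ satisfies

$$\sum_S\nu(S)\sum_{i\in S,\,j\notin S}X_i^+X_j^-\big(\Phi(S-i+j)-\Phi(S)\big)=0.$$

For $\Phi=X_k$ the inner sum is $-AX_k$. For $\Phi=X_kX_l$ with $k\ne l$, it is $-2AX_kX_l-X_k^+X_l^--X_l^+X_k^-$. Hence

$$\mathbb EX_k=0,\qquad\mathbb EX_kX_l=-v_kv_lc_{kl},\qquad c_{kl}=Z^{-1}\Pr(Y_{kl}=r-1),$$

where $Y_{kl}$ is a sum of independent Bernoulli$(f_i)$ variables over $i\notin\{k,l\}$. Since $\sum X_i=0$,

$$\sum_{j\ne i}v_jc_{ij}=1,\qquad\mathbb E\Big\|\sum_iX_iw_i\Big\|^2=\sum_{i<j}v_iv_jc_{ij}\|w_i-w_j\|^2.\tag{8}$$

The bound $\|w_i-w_j\|^2\le2a_i+2a_j$ shows that $\epsilon_i=1$ is always admissible.

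Now let $\sigma\ge\frac74$. We claim that for distinct $i,j,k$,

$$c_{ij}\le c_{kj}\big(1+C|f_i-f_k|/\sigma\big).\tag{9}$$

We use two facts about sums of independent Bernoulli variables. First, an integer mean is a mode [9]. Second, exponential tilting with parameter $t$ gives another such sum and changes the variance by a factor between $e^{-|t|}$ and $e^{|t|}$. It therefore moves the mean by at least $1-e^{-|t|}$ times the original variance.

Let $\pi_l=\Pr(Y_{ijk}=l)$, where three labels are omitted. Then

$$Zc_{kj}=f_i\pi_{r-2}+(1-f_i)\pi_{r-1},\qquad Z(c_{ij}-c_{kj})=(f_k-f_i)(\pi_{r-2}-\pi_{r-1}).$$

If $\sigma\ge5$, then $Y_{ijk}$ has variance at least $\sigma-\frac34$ and mean in $[r-3,r]$. Tilts with $|t|\le C/\sigma$ move its mean to $r-2$ and to $r-1$. Thus $|\ln(\pi_{r-2}/\pi_{r-1})|\le C/\sigma$, and (9) follows.

If $\sigma<5$, then $Y_{kj}$ has variance in $[\frac54,5]$ and mean within $1$ of $r-1$. A tilt with $|t|\le\ln5$ moves its mean to $r-1$. The tilted variance is at most $25$, so by Chebyshev's inequality the tilted mode has probability at least $c$. Undoing the tilt and using Jensen's inequality gives $Zc_{kj}\ge c/5$, and (9) follows again.

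At most two applications of (9) give

$$c_{ij}\le c_{kl}\big(1+C(\rho_i+\rho_j+\rho_k+\rho_l)/\sigma\big).$$

Multiply by $v_kv_l$, sum over $k\ne l$, and use (8). Since $\sum v_k^2/\sigma\le\min(\frac14,v(\theta)+\bar\rho)$, we obtain

$$c_{ij}\le\frac1{\sigma-v(\theta)}+\frac{C(\rho_i+\rho_j+\bar\rho)}{\sigma^2}.$$

Insert this in (8). For the first term use $\sum_{i<j}v_iv_j\|w_i-w_j\|^2\le\sigma\sum v_ia_i$, and for the second use $\|w_i-w_j\|^2\le2a_i+2a_j$. □

Rounding $np$ itself is too costly when a distant point has a tiny weight. Such points must be omitted at small budgets, and we do this in groups.

Let $H$ be a proper subset of the labels, ordered by decreasing weight. Put $G_0=H^c$ and $H_1=H$. While $H_k\ne\emptyset$, let $M_k=p(H_k)$, let $G_k$ be the shortest initial segment of $H_k$ with weight at least $M_k/2$, and put $H_{k+1}=H_k\setminus G_k$. Then $M_{k+1}\le M_k/2$. For $i\in G_k$ with $k\ge1$, minimality gives

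$$p\big(\{j\in H:p_j\le p_i\}\big)>M_k/2,\qquad\text{and so}\qquad M_k\le2|H|p_i.\tag{10}$$

For $k\ge0$ let $\bar w_k$ be the conditional mean on $G_k$, and put $B_k=p(G_k)\|\bar w_k\|^2$.

Fix $K\ge1$. At budget $n$ we omit the groups $G_k$, $k\ge1$, with $nM_k<K$. Let $O_n$ be their union and $t_n=p(O_n)$.

**Lemma 10** (Cost of omission)**.** *We have $t_n\le\min(p(H),K/n)$ and*

$$\sum_n\frac{t_n}n\le p(H)\Big(\ln\frac K{p(H)}+3\Big),\qquad\sum_nt_n^2\le CKp(H),\qquad\sum_n\Big\|\sum_{i\in O_n}p_iw_i\Big\|^2\le8K\sum_{k\ge1}B_k.$$

*Proof.* The set $O_n$ is empty or equals some $H_k$, which gives the bound on $t_n$. The first sum is then bounded by (2), and the second by splitting at $n=K/p(H)$. The third is a form of Hardy's inequality. By Cauchy–Schwarz, with sums over the omitted groups,

$$\Big\|\sum_{i\in O_n}p_iw_i\Big\|^2\le\Big(\sum M_k^{1/2}\Big)\Big(\sum M_k^{1/2}B_k\Big)\le4\sqrt{K/n}\,\sum M_k^{1/2}B_k.$$

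For each $k$, sum over $n<K/M_k$. □

## 5 Extremal laws in high dimension

We show in three stages that $R\ge\tau_m$ forces a regular simplex when $m$ is large. All asymptotic estimates are uniform in the law. Put

$$\Delta=\sum_ip_i(a_i-1)_+=\sum_ip_i(1-a_i)_+.$$

**Proposition 11** (Nearly equal norms)**.** *For every $m$, $R\le\ln m+C$. If $m$ is large and $R\ge\tau_m$, then $\Delta\le C/\ln\ln m$.*

*Proof.* Take $H=\{i:a_i>1\}$ and $1\le K\le m$. Put $\eta=\sum_H\omega_i$, $B=\sum_{k\ge0}B_k$, and $b_i=\|w_i-\bar w_k\|^2$ for $i\in G_k$. Then

$$\eta-p(H)=\Delta\le p(G_0),\qquad\sum_ip_ib_i=1-B,\qquad\sum_{i\in H}p_ib_i\ge\eta-B.$$

At budget $n$, first choose the group counts $N_k$ by residual sampling. Their means are $n(p(G_0)+t_n)$ for $G_0$, zero for omitted groups, and $np(G_k)$ for the others. Then use residual sampling independently inside each group, with conditional means $N_kp_i/p(G_k)$.

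Apply (7) at both levels. Using concavity of $\min(x,1)$, $\|\bar w_0\|\le1$ and $\sum_{G_0}p_ib_i\le p(G_0)$, we get

$$
\begin{aligned}
q_n\le{}&\Big\|t_n\bar w_0-\sum_{i\in O_n}p_iw_i\Big\|^2+\frac{t_n}n+\frac1{n^2}\\
&+\sum_{k\ge1:\ nM_k\ge K}\frac{\min(np(G_k),1)}{n^2}\|\bar w_k\|^2+\sum_{i\notin O_n}\frac{\min(np_i,1)}{n^2}\,b_i.
\end{aligned}
$$

We sum over $n$ using (2) and Lemma 10.

- The first line contributes at most $CK(\|\bar w_0\|^2+B)+p(H)\ln K+C$.
- The sum over groups contributes at most $C$, because $p(G_k)\ge M_k/2$.
- A label $i\in H$ contributes at most $p_ib_i(\ln(2m/K)+3)$, by (10).
- A label $i\in G_0$ has $b_i\le4$ and contributes at most $p_ib_i(\ln(1/p_i)+3)\le p_ib_i(\ln m+3)+4/m$.

Altogether,

$$R\le\ln m-\Delta\ln K+C+CK(\|\bar w_0\|^2+B)-B\ln(m/K).$$

Taking $K=1$ proves the first assertion. For the second we may assume $\Delta\ge1/\ln\ln m$, so that $\|\bar w_0\|^2\le B/p(G_0)\le B\ln\ln m$. Take $K=\sqrt{\ln m}$. For large $m$ the last two terms have a nonpositive sum. Hence $\ln m-1\le R\le\ln m-\frac12\Delta\ln\ln m+C$. □

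Write $p_i=(1+s_i)/m$, so that $\sum s_i=0$.

**Proposition 12** (Nearly equal weights)**.** *If $m$ is large and $R\ge\tau_m$, then $\|s\|\le m^{-1/25}$ and $\frac12\le a_i\le\frac32$ for all $i$.*

*Proof.* This time take $H=\{i:a_i>\frac32\}$ and $K=1$. Let $i_0$ minimize $a_i$, and put

$$\delta=1-a_{i_0},\qquad\eta=\sum_{i\in H}\omega_i,\qquad\beta=|H|/m,\qquad\Lambda=\sum_i\big(\sqrt{p_i}-m^{-1/2}\big)^2.$$

Then $p(H)\le\frac23\eta$, $\eta\le3\Delta$ and $\Delta\le\delta$. By Proposition 11, $\Delta=o(1)$. Terms involving $H$ below are read as zero when $H$ is empty.

*Step 1: the selections.* For $n\ge2$ let $x_i=0$ on $O_n$, let $x_{i_0}=n(p_{i_0}+t_n)$, and let $x_i=np_i$ otherwise. Lemma 9 gives

$$q_n\le\Big\|t_nw_{i_0}-\sum_{i\in O_n}p_iw_i\Big\|^2+\frac1{n^2}\sum_i(1+\epsilon_i)v_ia_i.$$

By Lemma 10, the first terms sum to at most $C\eta$. Put $E_n=\sum_{G_0}\epsilon_iv_ia_i$; then $E_n\le C$. The labels in $G_0$ contribute at most

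$$\frac1{n^2}\Big(\sum_{i\in G_0}a_iv(np_i)+nt_n+E_n\Big).$$

A label $i\in G_k$, $k\ge1$, contributes only when $n\ge1/M_k$. If also $np_i\le\frac12$, then (10) and $t_n\le1/n$ give $\sigma\ge nM_k/4-\frac12$, and so $\epsilon_i\le C/(nM_k)$. If $np_i>\frac12$, use $\epsilon_i\le C$. By (2) and (10), the total contribution of this label is at most $\omega_i(\ln|H|+C)$.

For $n=1$ we select $i_0$, and write

$$q_1=1-\delta=\sum_{i\in G_0}a_iv(p_i)+\eta-\delta+E_1,\qquad E_1=\sum_{i\in G_0}a_ip_i^2.$$

With $\mathcal E=\sum_{n\ge1}E_n/n^2$, it follows that

$$R\le\sum_{i\in G_0}a_ig(p_i)-\delta+\eta\ln|H|+p(H)\ln\frac1{p(H)}+C\eta+\mathcal E.\tag{11}$$

*Step 2: the deficit.* Put

$$\ell=m\,g(1/m),\qquad\mathcal E'=m^{-2}+\sum_ip_i|p_i-1/m|,\qquad\mathcal K=\frac1m\sum_{i\in G_0}\kappa(m\omega_i),$$

where $\kappa(u)=u\ln u-u+1\ge(\sqrt u-1)^2$. By (3),

$$g(p)=p(\ell-\ln mp)+O\big(p|p-1/m|+pm^{-2}\big).$$

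Therefore

$$\sum_{i\in G_0}a_ig(p_i)\le(1-\eta)\ell-\mathcal K+\eta-\beta+\sum_{i\in G_0}p_ia_i\ln a_i+C\mathcal E'.$$

We have $a\ln a\le(a-1)+(a-1)^2$ and $\sum_{G_0}p_i(a_i-1)\le0$. So the last sum is at most $\delta\Delta+\Delta/2\le\frac34\delta$.

Next, $\ell\ge\ln m-1$ and $\eta\ln\beta\le\beta/2+\eta\ln2\eta$. As $\eta=o(1)$ and $p(H)\le\frac23\eta$,

$$-\beta+\eta\ln\beta+p(H)\ln\frac1{p(H)}+C\eta\le-\frac\beta2-\frac\eta3\ln\frac1\eta+C\eta\le-\frac{\beta+\eta}2.$$

Thus (11) becomes

$$R\le\ell-\mathcal K-\frac\delta4-\frac{\beta+\eta}2+\mathcal E+C\mathcal E'.$$

Comparing $\sqrt{p_i}$ with $\sqrt{\omega_i}$ shows that $\Lambda\le2(\mathcal K+\beta+\eta)+4\Delta$. By (1), $R\ge\tau_m\ge\ell+g(1/m)$. We conclude that

$$c(\delta+\Lambda+\mathcal K)\le\mathcal E-g(1/m)+C\mathcal E'.\tag{12}$$

This holds for every choice of the parameters $\theta$ in Lemma 9.

*Step 3: a first estimate.* The right side of (12) is bounded, so $\mathcal K\le C$ and $\max_{G_0}\omega_i=o(1)$. Since $\eta=o(1)$ and $p_i\le\omega_i+\Delta$, we get $\max p_i=o(1)$.

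Choose $\theta=0$. For $n\ge2$ we claim that

$$E_n\le\frac Cn\sum_ix_i\min(x_i,1).$$

If $\sigma\ge\frac78n$, this follows from $E_n\le C\bar\rho$. Otherwise $\sum x_i\min(x_i,1)\ge n-\sigma>n/8$, and it follows from $E_n\le C$.

Let $\phi(y)=y^2\ln(e/y)$. By (2) and $\mathcal E'\le3\sum p_i^2$,

$$\mathcal E+\mathcal E'\le C\sum_i\phi(p_i)+C\phi(p(H)).$$

The labels with $p_i<4/m$ contribute $O(m^{-1}\ln m)$. The others satisfy $p_i\le4(\sqrt{p_i}-m^{-1/2})^2$ and contribute $o(1)\Lambda$. Also $\phi(p(H))\le o(1)\delta$. So (12) gives $\delta+\Lambda=O(m^{-1}\ln m)$.

*Step 4: the sharp estimate.* Let $\tilde O$ suppress powers of $\ln m$. By Step 3, the numbers $\max p_i$, $p(H)$ and $\Delta$ are $\tilde O(1/m)$, and $\sum|p_i-1/m|\le2\sqrt\Lambda=\tilde O(m^{-1/2})$. Hence

$$\max_ix_i=\tilde O(n/m),\qquad\sum_i|x_i-n/m|=\tilde O(nm^{-1/2}),\qquad\mathcal E'=\tilde O(m^{-3/2}).$$

Now choose $\theta=\{n/m\}$. Since $\sum_{G_0}v_ia_i\le\sigma+n\Delta$, whenever $\sigma\ge\frac74$ we have

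$$E_n-v(n/m)\le C\,\frac{v(\theta)\big(v(\theta)+n\Delta\big)}\sigma+C\bar\rho.\tag{13}$$

We distinguish three ranges of $n$.

(a) Let $2\le n\le m^{0.9}$. Then $f=x$, $\sigma\ge\frac78n$ and $\bar\rho=\tilde O(nm^{-3/2})$. So (13) is $\tilde O(nm^{-3/2})$. The same bound holds for $n=1$, because $E_1\le1/m+\frac32\mathcal E'$.

(b) Let $m^{0.9}<n\le m^{1.1}$, with $n/m$ at distance at least $m^{-0.1}$ from the integers. Then $\sigma\ge mv(\theta)-\tilde O(m^{0.6})\ge m^{0.9}/3$. Also $\rho_i\le m^{0.1}|x_i-n/m|$, whether or not an integer separates $x_i$ from $n/m$. So (13) is $\tilde O(m^{-0.2})$.

(c) For all other $n$ use $E_n\le C$. The sum of $n^{-2}$ over these $n$ is $O(m^{-1.1})$.

Dividing by $n^2$ and summing gives $\mathcal E-g(1/m)\le\tilde O(m^{-1.1})$. By (12), $\delta+\Lambda=\tilde O(m^{-1.1})$. Therefore $\|s\|^2=\tilde O(m^{-0.1})$, and $|a_i-1|\le\Delta/p_i=\tilde O(m^{-0.1})$. □

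In the last stage we use the amount by which the best selection beats a random one.

**Proposition 13** (Local maximality)**.** *Suppose $m$ is large, $\|s\|\le m^{-1/25}$, and $\frac12\le a_i\le\frac32$ for all $i$. Then $R\le\tau_m$. Equality forces equal weights on a regular simplex.*

*Proof.* Put $W=\sum w_i=-\sum s_iw_i$ and $y_i=\langle w_i,W\rangle$. Let $\bar a$ be the unweighted mean of the $a_i$. Let $\tilde a$ and $\tilde y$ be the vectors $a$ and $y$ with their unweighted means subtracted. Let $\bar\Gamma$ be the mean of $\langle w_i,w_j\rangle$ over $i\ne j$. Define $\tilde\Gamma_{ij}=\langle w_i,w_j\rangle-\bar\Gamma$ for $i\ne j$ and $\tilde\Gamma_{ii}=0$, with Frobenius norm $\|\tilde\Gamma\|$. Then

$$\bar a=1-\frac{s\cdot\tilde a}m,\qquad\|W\|^2=-s\cdot\tilde y=\sum_i(a_i-\bar\Gamma)s_i^2+s^{\mathsf T}\tilde\Gamma s.$$

Since $\|W\|^2\le\|s\|^2\sum a_i$, we have $\bar\Gamma\le0$. It follows that

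$$\|W\|^2\le\|s\|\,\|\tilde y\|,\qquad\|s\|\le2\|\tilde y\|+2\|s\|\,\|\tilde\Gamma\|.\tag{14}$$

*Small budgets.* Write $n=km+r$ with $1\le r\le m$. Select every label $k$ times, and the labels of an $r$-set $S$ once more. The squared norm of the selected sum is $\|kW+\sum_Sw_i\|^2$. Its average over all $r$-sets is at most

$$\frac{n^2}{m^2}\|W\|^2+\frac{m^2}{m-1}\,v(n/m)\,\bar a.$$

Its deviation from that average, written in terms of $\xi=\mathbf 1_S$, is

$$U_k(\xi)=\sum_i\xi_i(\tilde a_i+2k\tilde y_i)+\sum_{i\ne j}\xi_i\xi_j\tilde\Gamma_{ij}.$$

This has mean zero over the $r$-sets. Its minimum over them is therefore at most $-\frac12$ times its mean absolute value.

Now let the $\xi_i$ be independent Bernoulli$(\theta)$ variables. If $\theta$ is uniform on $[0,1]$, then $|S|$ is uniform on $\{0,\dots,m\}$. Since $U_k(0)=0$,

$$-\sum_{r=1}^m\min_{|S|=r}U_k\ge\frac{m+1}2\int_0^1\mathbb E_\theta|U_k|\,d\theta.$$

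For $\theta\in[\frac14,\frac34]$, hypercontractivity gives $\mathbb E_\theta|U|\ge c(\mathbb E_\theta U^2)^{1/2}$ for every polynomial $U$ of degree at most two [10, Chapter 10]. Expand $U_k$ in the variables $\xi_i-\theta$. The quadratic part has matrix $\tilde\Gamma$. Because $\sum_j\tilde\Gamma_{ij}=\tilde y_i-\tilde a_i$, the linear part has coefficient vector

$$(2k+1)\tilde y+(2\theta-1)(\tilde y-\tilde a).$$

Orthogonality of the two parts and integration over $\theta$ give

$$-\sum_{r=1}^m\min_{|S|=r}U_k\ge cm\big(\|\tilde\Gamma\|+\|\tilde a\|+(k+1)\|\tilde y\|\big).$$

Using $n\le(k+1)m$ and summing over $k<J$, for any integer $J\ge1$, we obtain

$$\sum_{n\le Jm}q_n\le\frac{\bar a\,m^2}{m-1}\sum_{n\le Jm}\frac{v(n/m)}{n^2}+\frac{J\|W\|^2}m-\frac cm\big(\|\tilde\Gamma\|+\|\tilde a\|+\|\tilde y\|\ln J\big).\tag{15}$$

If $s=0$, then $W=0$ and $\bar a=1$. Letting $J\to\infty$ gives $R\le\tau_m$, with equality only if $\tilde\Gamma=0$ and $\tilde a=0$. These conditions describe a regular simplex. From now on let $s\ne0$ and $J=\lceil1/\|s\|\rceil$.

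*Large budgets.* Lemma 9 with $x=np$ gives $n^2q_n\le\sum_ia_iv(np_i)+C$. Put $\Psi(x)=x\int_x^\infty v(t)t^{-2}dt$. For $p\le2/m$, the function $t\mapsto v(tp)/t^2$ has variation $O(1/(Jm^2))$ on $[Jm,\infty)$. Therefore

$$\sum_{n>Jm}\frac{v(np)}{n^2}=\frac{\Psi(Jmp)}{Jm}+O\Big(\frac1{Jm^2}\Big).$$

We have $|\Psi'(x)|\le1/x$, and $\Psi''(x)=-v'(x)/x$ almost everywhere. As $Jmp_i=J+Js_i$, Taylor's formula gives

$$\sum_ia_i\Psi(Jmp_i)\le m\bar a\,\Psi(J)+|s\cdot\tilde a|+CJ\|s\|^2.$$

Since $1/J\le\|s\|$, it follows that

$$\sum_{n>Jm}q_n\le\bar a\,m\sum_{n>Jm}\frac{v(n/m)}{n^2}+\frac{\|s\|\,\|\tilde a\|+C\|s\|}m.\tag{16}$$

Add (15) and (16). By (1), the formula for $\bar a$, and $J\|W\|^2\le2\|\tilde y\|$,

$$m(R-\tau_m)\le(\tau_m+1)\|s\|\,\|\tilde a\|+2\|\tilde y\|+C\|s\|-c\big(\|\tilde\Gamma\|+\|\tilde a\|+\|\tilde y\|\ln J\big).$$

Bound the term $C\|s\|$ by (14). We have $\tau_m\|s\|=o(1)$ and $\ln J\ge\frac1{25}\ln m$. So for large $m$ the positive terms total at most half the size of the negative term. That term is nonzero by (14), and therefore $R<\tau_m$. □

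## 6 Proofs of the theorems

**Proposition 14** (Extremal examples)**.** *A regular multiset in $\mathbb R^d$ has total excess $\tau_{d+1}$.*

*Proof.* Let $m=d+1$ and normalize the vertices to be unit vectors with sum zero. A selection with multiplicities $N_i$ summing to $n$ has

$$\Big\|\sum_iN_iw_i\Big\|^2=\frac m{m-1}\Big(\sum_iN_i^2-\frac{n^2}m\Big).$$

This is least when the $N_i$ differ by at most one, and it then equals $\frac{m^2}{m-1}v(n/m)$. Now apply (1). □

*Proof of Theorems 1, 2 and 3.* The lower bounds are Proposition 14.

For the upper bounds, let $P$ be the law of $D$ and take $P'$ from Lemma 4. If $V(P')=0$, then $R(P)=0$. Otherwise split weights so that $P'$ has exactly $m=d+1$ labels. Proposition 11 and $\tau_m=\ln m+O(1)$ give Theorem 3. Proposition 8 for $d\le2$, and Propositions 12 and 13 for large $d$, give

$$R(P)\le R(P')\le\tau_mV(P')\le\tau_mV(P).$$

Suppose equality holds throughout, and normalize $\mu=0$ and $V=1$. Then $P'$ is uniform on the vertices $w_i$ of a regular simplex, and $q_n(P)=q_n(P')$ for every $n$.

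Since $q_1(P)=1=V(P)$, every $z\in\operatorname{supp}P$ is a unit vector. Since $q_2(P)=(d-1)/(2d)$, it also satisfies $\langle z,w_i\rangle\ge-1/d$ for all $i$. These inequalities define the simplex, whose only unit vectors are its vertices. So $P$ is supported on the vertices, and $\mu=0$ forces equal weights. □

*Remark 15 (Difficult budgets are sparse).* Fix a planar multiset and $\varepsilon>0$. By Theorem 1, the budgets at which its relative excess is at least $\varepsilon\,(F(2,n)-1)$ satisfy $\sum1/(2n-1)\le4\pi^2/(27\varepsilon)$.

*Remark 16 (Intermediate dimensions).* We expect $T(d)=\tau_{d+1}$ for every $d$, and in particular $T(3)=\pi^2/6$. For $3\le d<d_0$ we have proved only Theorem 3. We have not computed $d_0$; the factor $\ln\ln m$ in Proposition 11 makes the value supplied by this proof very large.

## AI assistance disclosure

This paper was written by Claude, an AI system. No proof relies on computer calculation. The work has not been peer reviewed.
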